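\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\lazy}{\mathrm{lazy}}
\newcommand{\lcp}{\mathrm{lcp}}
\newcommand{\occ}{\mathrm{occ}}

\title{\Large\textbf{Note on the Price of Lazy Parsing for Sliding Window Text Compression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy parsing minimizes the number of LZ77 phrases, and Crochemore, Langiu and Mignosi showed that a sliding window does not change this. The compressors gzip and zlib use a close variant, lazy matching, which postpones a match as long as the next position offers a longer one. We study the worst-case ratio between the number of lazy phrases and the optimum, assuming exact longest-match search and no limit on postponing.

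Let $h$ be the window size, $M$ the maximum match length and $m=\min(h,M)$. If $m$ is at least a large enough constant times $\log h$, the ratio is $\Theta\big(\sqrt{m\log h/\log(m/\log h)}\big)$, already on six letters. In particular it is $\Theta(\sqrt h)$ when lengths are not limited. The polynomial loss is due to the window: with no limit on offsets or lengths, the worst ratio on texts of length at most $n$ is $\Omega(\log n)$ and $O(\log n\log\log n)$.
\end{abstract}

\section*{Introduction}

An LZ77 compressor \cite{lz77} cuts a text into single symbols and copies of earlier factors. The greedy parser always takes the longest copy available. The lazy parser first looks one position ahead. If a longer copy starts there, it writes a single symbol, moves on, and repeats the test. This is the rule of the routine \texttt{deflate\_slow} of zlib \cite{zlib}, which comes from gzip. It departs from the greedy choice only to obtain a longer match, so one may expect it to inherit the optimality of the greedy parsing, at least up to a constant factor. We show that it does not, and we measure the loss. We begin with the earlier results, in order of time.

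In 1982, Storer and Szymanski \cite{ss} proved that the greedy parsing has the fewest phrases when the LZ77 dictionary is unbounded. In 1996, Cohn and Khazan \cite{ck} proved the same for static suffix-closed dictionaries.

In 1995, Horspool \cite{horspool} studied non-greedy parsing experimentally. In 1999, Matias and Sahinalp \cite{ms} proved that looking one \emph{phrase} ahead is optimal for prefix-closed dynamic dictionaries. The lazy parser looks one \emph{symbol} ahead and is not covered by their theorem.

In 2009, Ferragina, Nitto and Venturini \cite{fnv} separated the greedy parsing from the bit-optimal one under variable-length codes. Kosolobov \cite{kosolobov} later gave tight bounds for this gap, which is at most logarithmic.

In 2012, Crochemore, Langiu and Mignosi \cite{clm} defined suffix-closed dynamic dictionaries and extended greedy optimality to them, and hence to sliding windows. They pointed out that Deflate compressors use variants of the greedy parsing. Their theorem concerns the pure greedy rule.

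In 2019, Kerbiriou and Chikhi \cite{kc} observed that lazy matching produces many single symbols on DNA sequences. In 2026, Wu \cite{wu} studied windows that are not suffix-closed, and gave a small example on which lazy matching loses a phrase. We know of no earlier superconstant lower bound for lazy matching.

\medskip

The goal of this note is to find how much of the theorem of \cite{clm} survives for the lazy parser with exact longest-match search. With window size $h$ and no limit on lengths, its worst-case ratio to the optimal number of phrases is $\Theta(\sqrt h)$. Theorem~\ref{thm:window} gives the order of the ratio for every maximum match length above a large constant times $\log h$. Theorem~\ref{thm:unbounded} shows that for the unbounded dictionary the ratio is logarithmic in the text length $n$, up to a factor $\log\log n$ that we leave open. Thus the window, which is harmless to greedy optimality, makes the lazy parser polynomially suboptimal. The bounds are asymptotic, and we do not model the truncated searches of actual implementations.

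Our upper bounds borrow one idea from the study of irreducible LCP values: a mismatch is charged to the rarer of two left extensions, and the charge is averaged over many right ends. It is due to K\"arkk\"ainen, Manzini and Puglisi \cite{kmp} and to Kempa and Kociumaka \cite{kk}. In \cite{kk} it is applied at each of $\log n$ length scales, which gives a factor $\log^2 n$. We need only $O(\log\log n)$ scales for each phrase boundary.

Section~\ref{sec:lazy} defines the lazy parsing. Section~\ref{sec:lower} builds the bad texts. Section~\ref{sec:witness} assigns distinct earlier positions to many of the postponed matches. Section~\ref{sec:ratio} proves the two theorems.

\section{Lazy Parsing on LZ77 Dictionaries}\label{sec:lazy}

Let $T=T[1..n]$ be a text. We let $T[0]$ be a symbol that occurs nowhere else and is not parsed. We write $T[i..j)$ for $T[i..j-1]$, and $\lcp(i,j)$ for the length of the longest common prefix of $T[i..n]$ and $T[j..n]$. Logarithms are in base two.

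Fix a window size $h\ge2$ and a maximum length $M$. Either may be infinite. A \emph{match} at $i$ is a factor $T[i..i+\ell)$, with $1\le\ell\le M$, that also occurs at a position $s$ with $i-h\le s<i$. We call $s$ a \emph{source}. As in Deflate, the two occurrences may overlap. A \emph{parsing} cuts $T$ into matches and single symbols, called \emph{literals}. We denote by $z=z(T)$ the least number of phrases of a parsing.

A nonempty suffix of a match is a match at its own position, with the same offset. This is the suffix-closed property used in \cite{clm}, and it implies that the greedy parsing has $z$ phrases.

Let $L(i)$ be the length of the longest match at $i$, or $0$ if there is none. Put $L(n+1)=0$ and $e(i)=i+L(i)$.

\begin{definition}
The \emph{lazy parsing} is built from left to right. Suppose that the next phrase starts at $i$. If $L(i+1)>L(i)$, the phrase is the literal $T[i]$, and $i$ is called \emph{deferred}. Otherwise it is the greedy phrase, of length $\max(1,L(i))$. The number of phrases is $\lazy(T)$. A \emph{chain} is a maximal interval of deferred positions.
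\end{definition}

\begin{proposition}\label{pro:chains}
At most $z$ lazy phrases start at positions that are not deferred, and there are at most $z$ chains.
\end{proposition}

\begin{proof}
Fix an optimal parsing. By the suffix-closed property, a greedy phrase that starts inside an optimal phrase reaches at least the end of that phrase. So each optimal phrase contains the start of at most one such lazy phrase. Position $n$ is never deferred, so every chain is followed by one of these starts.
\end{proof}

Hence a parser that defers at most once in a row, as in the descriptions in \cite{rfc,kc}, loses at most a factor of two. Our problem is to bound the average length of a chain.

Both $L$ and $e$ increase strictly along a chain. If $i$ is deferred, then $L(i)<M$ and $e(i)\le n$, and therefore
\begin{equation}\label{eq:max}
\lcp(s,i)\le L(i)\qquad\text{whenever } \max(0,i-h)\le s<i .
\end{equation}

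\section{Texts with Long Chains}\label{sec:lower}

We use the alphabet $\{\mathtt 0,\mathtt 1,\mathtt a,\mathtt b,\#,\$\}$ and the morphism $\varphi(\mathtt 0)=\mathtt{aa}$, $\varphi(\mathtt 1)=\mathtt{bb}$. Let $P\ge2$. Take three nonempty sets $\mathcal Q$, $\mathcal S$, $\mathcal G$ of binary words of length $P$. We require that $\mathcal Q\cap\mathcal S=\emptyset$ and that flipping any one bit of a word of $\mathcal Q$ gives a word of $\mathcal S$. The words of $\mathcal G$ are tags, which make independent copies of the construction. A \emph{record} is a word
\[
R(w,g)=w\,\#\,\varphi(gw),\qquad w\in\mathcal Q\cup\mathcal S,\quad g\in\mathcal G .
\]
It has length $5P+1$. Its \emph{tail} is the suffix $\#\varphi(gw)$, of length $4P+1$. We define two words.
\begin{itemize}
\item $S$ is the concatenation of all $R(w,g)\#$ with $w\in\mathcal S$, $g\in\mathcal G$, then all $\#\varphi(gw)\#$ with $w\in\mathcal Q$, $g\in\mathcal G$, then any number of padding symbols $\#$.
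\item $Y$ is the concatenation, without separators, of the $q=|\mathcal Q||\mathcal G|$ records $R(w,g)$ with $w\in\mathcal Q$, $g\in\mathcal G$.
\end{itemize}
We call $SS\$Y$ a \emph{round}.

For instance, take $w=\mathtt{000}\in\mathcal Q$. At the second, third and fourth symbols of its record, $S$ offers the matches $\mathtt{00}\#\varphi(g)$, $\mathtt{0}\#\varphi(g)\mathtt{aa}$ and $\#\varphi(g)\mathtt{aaaaaa}$. Each is longer than the one before.

\begin{proposition}\label{pro:round}
Let $T$ be a power of a round and let $M\ge4P+1$. Assume that $|S|+1+|Y|\le h$, and that either $h\le2|S|$ or $T$ is a single round. Then every copy of $Y$ contains at least $Pq$ deferred positions, and it can be parsed into $3q$ phrases.
\end{proposition}

\begin{proof}
The window of a position of $\$Y$ contains the last copy of $S$ and nothing from an earlier round. So $\$$ is a literal in every parsing, and a lazy phrase starts at the beginning of $Y$.

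Consider a record $R(w,g)$ of $Y$ that starts at $i$, and let $0\le j<P$. The factor of length $3P+j$ at $i+j$ consists of the last $P-j$ bits of $w$, the symbol $\#$, and $2P+2j-1$ letters. These letters determine $g$ and the first $j$ bits of $w$. A symbol $\#$ preceded by a bit always belongs to a complete record. So any occurrence of this factor lies at the same place in a record $R(w,g)$. This record occurs once in the round, hence
\[
L(i+j)\le 3P+j-1\qquad(0\le j<P).
\]
For $j\ge1$ equality holds. Indeed, flipping the $j$-th bit of $w$ gives a word $w'\in\mathcal S$, and the record $R(w',g)$ supplies the match. The tail also occurs in $S$, so $L(i+P)\ge4P+1$. Therefore
\[
L(i)<L(i+1)<\dots<L(i+P).
\]
If a lazy phrase starts at $i$, then $i,\dots,i+P-1$ are all deferred.

Suppose that another record of $Y$ follows, so that $\varphi(gw)$ is followed by a bit. All maximal factors over $\{\mathtt a,\mathtt b\}$ have length $4P$. Those in $S$ are followed by $\#$, and those in $Y$ are distinct. So no match at $i+P$ or $i+P+1$ passes the end of the record. The parser therefore takes exactly the tail at $i+P$, and its next phrase starts at the next record. The first claim follows by induction.

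For the second claim, parse each record as one literal, a match of length $P-1$, and the tail.
\end{proof}

With a bounded window we can repeat the round. The word $S$ stays in the window and is cheap to copy. The word $Y$ leaves the window each time, so the lazy parser pays for it again. Put
\begin{equation}\label{eq:rho}
m=\min(h,M),\qquad \xi=\frac m{\log h},\qquad
\rho=\sqrt{\frac{m\log h}{\log\xi}} .
\end{equation}
We will use the identities $\rho=\sqrt{\xi/\log\xi}\,\log h=m/\sqrt{\xi\log\xi}$. Notice that $h\ge\xi$, so $h$ is large whenever $\xi$ is.

\begin{proposition}\label{pro:lower}
If $h$ is finite and $\xi$ exceeds a suitable absolute constant, there is a text of length $O(h^2)$ on six letters with $\lazy(T)=\Omega(\rho\,z(T))$.
\end{proposition}

\begin{proof}
Set
\[
P=\Big\lfloor\frac{\rho}{20}\Big\rfloor,\qquad
d=\Big\lceil\frac{\log h}{8\log\xi}\Big\rceil,\qquad
q_0=\frac{hd}{36P^2}.
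\]
For large $\xi$ we have $P\ge\log h$, $d\le P/2$ and $4P+1\le m$. Let $\mathcal Q$ consist of the words with exactly $d-1$ ones, and $\mathcal S$ of those with $d$ or $d-2$ ones. Then
\[
|\mathcal S|+|\mathcal Q|\le(P/d+2)|\mathcal Q|\le3(P/d)|\mathcal Q| .
\]

We check that $|\mathcal Q|\le q_0$. If $d=1$, then $\rho^2\le8h$, so $q_0\ge1=|\mathcal Q|$. If $d\ge2$, then $\xi<h^{1/8}$ and $P/(d-1)\le 2P/d\le\sqrt{\xi\log\xi}$. For large $\xi$ this gives
\[
|\mathcal Q|=\binom P{d-1}\le\Big(\frac{3P}{d-1}\Big)^{d-1}\le\xi^{d-1}\le h^{1/8}.
\]
In this case $P\le m\le h^{1/8}\log h$, so $q_0\ge h^{1/8}$ for large $h$.

Choose $\lfloor q_0/|\mathcal Q|\rfloor$ tags, which is possible because $q_0\le h\le2^P$. Then $q_0/2\le q\le q_0$. Before padding, $|S|\le 6P\cdot3(P/d)q\le h/2$. Also $|Y|+1\le6Pq\le h/6$. Pad $S$ to length $\lceil h/2\rceil$ and let $T$ consist of $h+1$ rounds. Proposition~\ref{pro:round} applies and gives $\lazy(T)\ge(h+1)Pq$.

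Now parse the first $SS$ into at most $h+1$ literals. Every later copy of $S$ starts at distance at most $h$ from the previous copy, so it takes at most $\lceil h/m\rceil\le2h/m$ matches. Hence
\[
z(T)\le(h+1)(3q+2+4h/m)\le(h+1)(3q+6h/m).
\]
Since $dm\ge\rho^2/8$, we obtain
\[
\frac{\lazy(T)}{z(T)}\ge\frac19\min\Big(P,\frac{Pqm}h\Big)
\ge\frac19\min\Big(P,\frac{dm}{72P}\Big)=\Omega(\rho).\qedhere
\]
\end{proof}

None of the matches exhibited in this section overlaps its source. So both propositions also hold when a source must lie entirely inside the window, as in \cite{clm}.

\section{Distinct Witnesses}\label{sec:witness}

Inside a chain, the longest match at a position cannot be extended to the left. So its source is preceded by a different symbol. We want to charge the position to this mismatch. The difficulty is that one source may serve many chains. We show that this is seldom possible where the symbols of the chains are predictable.

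Fix integers $k,K\ge1$ and a map $\pi$ from words of length $k$ to symbols. A position $i$ with $1\le i\le n+1-k$ is \emph{regular} if $T[i-1]=\pi(T[i..i+k))$. Induction on $\delta$ gives the following \emph{propagation rule}. If $\lcp(i,i')\ge k$, and all positions of $(i-\delta,i]$ and $(i'-\delta,i']$ are regular, then $T[i-\delta..i)=T[i'-\delta..i')$.

\begin{definition}
A \emph{group} is an interval $[i,i+K)$ of positions, where $K$ divides $i$. A \emph{witness} for a position $j$ of this group is a position $f$ such that
\[
\max(1,j-h)\le f<j,\qquad \lcp(f,j)\ge e(i)-j,\qquad T[f-1]\ne T[j-1].
\]
\end{definition}

\begin{proposition}\label{pro:distinct}
Let $G$ be a set of deferred regular positions, all with $L\ge k$. Assume that $G$ lies in an interval of at most $h$ positions and is a union of $E$ disjoint intervals. Then there is a union $U$ of groups, with $|U|\ge\frac34|G|-21KE$, such that:
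\begin{enumerate}
\item[(a)] every group $[i,i+K)$ of $U$ has $[i-10K,i+10K]\subseteq G$ and $L(i)\ge k+10K$;
\item[(b)] every position of $U$ has a witness, and no two positions of $U$ have a common witness;
\item[(c)] if $f$ is a witness for $j\in U$, then $\lcp(f,j)\ge k$, the position $f$ is not regular, and $f+1,\dots,f+K$ are regular.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a group $[i,i+K)$ \emph{inner} if $[i-10K,i+10K]\subseteq G$. Inner groups cover at least $|G|-21KE$ positions. They satisfy (a), because $L$ increases along a chain.

Let $j$ lie in an inner group. A source of the longest match at $j$ is a witness, by (\ref{eq:max}) applied at $j-1$. By (a), every witness $f$ for $j$ has $\lcp(f,j)\ge k+9K$. Since $j,\dots,j+K$ are regular, (c) follows.

Call an inner group $[i,i+K)$ \emph{forked} if it contains a position $j$, and some inner group contains a position $j'>j$, such that
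\[
p:=j+\lcp(j,j')\in[e(i),e(j)].
\]
Let $U$ be the union of the inner groups that are not forked.

\emph{There are few forked groups.} Consider the trie of the suffixes of $T$ that start in $G$. It has at most $|G|$ leaves, so at most $2|G|$ of its nodes have a sibling. Fix $j,j',p$ for each forked group. By (\ref{eq:max}) at $j'$, the common prefix of the suffixes at $j$ and $j'$ ends with a mismatch, not with the end of the text. For each of the $8K$ positions $a\in[i+K,i+9K)$, both $a$ and $a+j'-j$ belong to $G$. So $T[a..p]$ is a node with a sibling. Its length exceeds $k$ by (a).

We claim that all the nodes obtained in this way are distinct. Suppose that $T[a_1..p_1]=T[a_2..p_2]$, where the groups start at $i_1$ and $i_2$, and $a_1\le a_2$.

If $a_1=a_2$, then $p_1=p_2$ and the two groups lie in one chain. Since $e$ increases strictly along the chain, the groups are equal.

If $a_1<a_2$, apply the propagation rule with $\delta=a_2-i_2<9K$. It shows that $T[i_2..p_2]$ also occurs at $a_1-\delta$, which is an earlier position of $G$. This factor is longer than $L(i_2)$, because $p_2\ge e(i_2)$. This contradicts (\ref{eq:max}) and proves the claim.

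So there are at most $2|G|/(8K)$ forked groups. They cover at most $|G|/4$ positions, which gives the bound on $|U|$.

\emph{Witnesses are not shared.} Let $f$ be a witness for two positions $j<j'$ of $U$, whose groups start at $i$ and $i'$. Then $\lcp(j,j')\ge k$. The propagation rule with $\delta=j'-i'+1\le K$, together with (\ref{eq:max}) at $i'-1$, gives
\[
\delta+\lcp(j,j')=\lcp(j-\delta,i'-1)\le L(i'-1)<L(i').
\]
Hence $\lcp(j,j')<e(i')-j'\le\lcp(f,j')$, which forces $\lcp(j,j')=\lcp(f,j)$. But $e(i)-j\le\lcp(f,j)\le L(j)$. So the group of $j$ is forked, a contradiction.
\end{proof}

We now choose $k$ and $\pi$. Let $J$ be an interval of at most $h$ positions. Let $X$ be the part of $T[0..n]$ that lies between the positions $\min J-h-1$ and $\max J+h$, both included. Fix $H\ge\log|X|$, and let $\occ(w)$ count the occurrences of $w$ in $X$. If $u<r$ and the positions $[u-1,r)$ lie in $X$, put
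\[
\theta(u,r)=\frac{\occ(T[u-1..r))}{\occ(T[u..r))}\in(0,1].
\]
For fixed $r$ the product of these fractions telescopes, so
\begin{equation}\label{eq:tel}
\sum_u\log\frac1{\theta(u,r)}\le H .
\end{equation}

\begin{proposition}\label{pro:predict}
Let $B\ge2$ and $t=\lceil264KBH\rceil$, and assume $2t\le h$. Let $A$ be the set of deferred positions of $J$, and let $c$ be the number of chains that meet $J$. One can choose $k$, $\pi$ and $G\subseteq A$ so that the set $U$ of Proposition~\ref{pro:distinct} satisfies
\[
|A|\le2|U|+3tc\qquad\text{and}\qquad |U|\le\frac{|X|}{B\log B}.
\]
\end{proposition}

\begin{proof}
Let $A'$ consist of the positions of $A$ with $L\ge2t$. It is a union of at most $c$ intervals, and $|A|\le|A'|+2tc$. For $k\in[t,2t)$, call $u\in A'$ \emph{bad} if $\theta(u,u+k)\le1-1/B$. Call any position $u$ \emph{rare} if $\theta(u,u+k)$ is defined and is at most $1/B$.

We count the pairs $(u,k)$ according to the right end $r=u+k$. By (\ref{eq:tel}), each $r$ accounts for at most $BH$ bad pairs and at most $H/\log B$ rare pairs. The bad pairs have at most $|A'|+tc$ different right ends, and the rare pairs have at most $|X|$. For some $k$ both counts are at most three times their average over the $t$ choices. For this $k$, the numbers $\beta$ of bad positions and $\eta$ of rare positions satisfy
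\[
\beta\le\frac{3BH(|A'|+tc)}t\le\frac{|A'|+tc}{88K},\qquad
\eta\le\frac{3|X|H}{t\log B}\le\frac{|X|}{B\log B}.
\]

Let $\pi(w)$ be a symbol that precedes $w$ most often in $X$. Let $G$ be $A'$ without its bad positions. Every $u\in G$ has $\theta(u,u+k)>1/2$ and is therefore regular. The set $G$ is a union of at most $c+\beta$ intervals. Since $21K\le t/4$, Proposition~\ref{pro:distinct} gives
\[
|U|\ge\tfrac34|A'|-22K\beta-21Kc\ge\tfrac12|A'|-\tfrac12tc .
\]
This proves the first inequality.

A witness $f$ for $j\in U$ starts the same word of length $k$ as $j$, and is preceded by a different symbol. So $\theta(f,f+k)\le1-\theta(j,j+k)<1/B$, and $f$ is rare. Property (b) gives $|U|\le\eta$.
\end{proof}

\section{Lazy Parsing Ratio}\label{sec:ratio}

\begin{theorem}\label{thm:window}
There is an absolute constant $C$ with the following property. If $h$ is finite and $m=\min(h,M)\ge C\log h$, then
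\[
\sup_T\frac{\lazy(T)}{z(T)}=\Theta\left(\sqrt{\frac{m\log h}{\log(m/\log h)}}\right).
\]
The upper bound holds on every alphabet, and the lower bound on six letters.
\end{theorem}

\begin{proof}
The lower bound is Proposition~\ref{pro:lower}. For the upper bound we keep the notation (\ref{eq:rho}). Cut $[1,n]$ into blocks $J$ of $h$ positions, the last one possibly shorter. Take
\[
K=1,\qquad B=\sqrt{\xi/\log\xi},\qquad H=\log(3h+1).
\]
Then $t=O(\rho)$ and $m/(B\log B)=O(\rho)$. If $C$ is large, then $B\ge2$ and $2t\le h$. By Proposition~\ref{pro:predict}, each block satisfies
\begin{equation}\label{eq:block}
|A_J|\le\frac{2|X_J|}{B\log B}+3tc_J .
\end{equation}
We claim that $\sum c_J\le2z$ and $\sum|X_J|=O(zm)$, where the sums range over the blocks that meet a chain.

If $M\le h$, then $n\le zm$. There are at most $z$ chains and at most $n/h\le z$ cuts between blocks, so $\sum c_J\le2z$. Each position lies in at most four of the $X_J$, so $\sum|X_J|\le4(n+1)=O(zm)$.

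If $M>h$, then $m=h$. For $c_J=1$ and large $C$, the right side of (\ref{eq:block}) is less than $h$. So no chain contains a block of $h$ positions, and each chain meets at most two blocks. This gives $\sum c_J\le2z$ and $\sum|X_J|\le2z(3h+1)$.

Summing (\ref{eq:block}), we find $O(\rho z)$ deferred positions. Proposition~\ref{pro:chains} completes the proof.
\end{proof}

\begin{corollary}
For $M\ge h$ and $h\to\infty$, the worst-case ratio is $\Theta(\sqrt h)$. Suppose moreover that $M=h$ and that every phrase is encoded with at least one and at most $O(\log h)$ bits. Then, on some texts over six letters, the lazy encoding is $\Omega(\sqrt h/\log h)$ times longer than the greedy encoding.
\end{corollary}

This is the case $m=h$ of the theorem, combined with the optimality of the greedy parsing. We finally show that no polynomial loss is possible without a window.

\begin{theorem}\label{thm:unbounded}
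Let $h=M=\infty$. Every text of length $n\ge4$ satisfies
\[
\lazy(T)=O(z(T)\log n\log\log n).
\]
For every large $n$, some text of length at most $n$ on six letters satisfies $\lazy(T)=\Omega(z(T)\log n)$.
\end{theorem}

\begin{proof}
For the lower bound, let $\mathcal Q$ and $\mathcal S$ be the words of length $P$ with an even and an odd number of ones. Take one tag, no padding and a single round. The text has length $\Theta(P2^P)$, and $\lazy(T)\ge P2^{P-1}$ by Proposition~\ref{pro:round}. On a fixed alphabet $z(T)=O(|T|/\log|T|)$ \cite{lz76}, so $z(T)=O(2^P)$. It suffices to take the largest $P$ with $|T|\le n$.

For the upper bound put $H=\log(n+1)$ and $\kappa=2\lfloor\log(H+3)\rfloor+2$. We use a standard fact on dyadic intervals. The \emph{center} of an interval of positive integers is its element divisible by the highest power of two. If this power is $2^\nu$, the center is the only multiple of $2^\nu$ in the interval. So it is the nearest multiple of $2^\nu$ below or above any given point of the interval. Consequently:
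\begin{quote}
$(*)$ Integer intervals in $[1,H+3]$ with a common point have at most $\kappa$ different centers.
\end{quote}

Apply Proposition~\ref{pro:predict} with $J=[1,n]$, $B=2$ and $K=4\kappa+2$. Then $X=T[0..n]$, $c\le z$ and $t=O(\kappa H)$. So it is enough to prove that $|U|=O(z\kappa H)$.

\emph{Witnesses and boundaries.} Call an interval of positions \emph{new} if it is the leftmost occurrence of its content. The \emph{boundaries} are position $0$ and the first positions of the phrases of a fixed optimal parsing. Every new interval contains a boundary, since otherwise it lies inside a match.

Let $[i,i+K)$ be a group of $U$. Put $v=e(i)$ and call $T[i+K..v)$ the \emph{core} of the group. Its length $\ell$ is at least $9K$ by (a). For $j$ in the group, let $f_j$ be its least witness, and put
\[
I_j=[f_j-1,\ f_j+v-j).
\]
This interval is new, since an earlier occurrence would give a smaller witness. Choose a boundary $b_j\in I_j$ and write $I_j=[b_j-x_j,\ b_j+y_j)$.

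Each $I_j$ ends with a copy of the core. These $K$ copies are at different places: for $j'<j$, the final copies of $T[j..v)$ in $I_{j'}$ and $I_j$ are preceded by different symbols. In each group, discard the position whose copy of the core is leftmost. Discard also every $j$ with $x_j\le2K+2$. By (b), there are at most $(z+1)(2K+3)$ positions of this second kind in all of $U$.

For a remaining position $j$, the copy of the core in $I_j$ is not new, and it contains $[b_j-\lfloor x_j/2\rfloor,\ b_j+y_j)$. So this last interval contains no new interval. Hence, for remaining positions $j,j'$ of any groups,
\begin{equation}\label{eq:stair}
b_{j'}=b_j\quad\Longrightarrow\quad x_{j'}>x_j/2\ \text{ or }\ y_{j'}>y_j .
\end{equation}

\emph{Types.} For a remaining position $j$, let $\mu_j$ be the center of
\[
\Lambda_j=\big[\,\lfloor\log\min(x_j,y_j)\rfloor+1,\ \lfloor\log\max(x_j,y_j)\rfloor+3\,\big].
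\]
We have $\ell\le x_j+y_j\le2\ell$, where $\ell$ is the core length of its group. It follows that $\lfloor\log\ell\rfloor+2\in\Lambda_j$ and that
\begin{equation}\label{eq:mu}
\min(x_j,y_j)<2^{\mu_j}\le16\ell .
\end{equation}
By $(*)$, each group has at most $\kappa$ values of $\mu_j$.

Each boundary also has at most $\kappa$ values of $\mu_j$. Indeed, if $\Lambda_{j'}$ lies entirely below $\Lambda_j$, then $\max(x_{j'},y_{j'})<\min(x_j,y_j)/4$, and (\ref{eq:stair}) gives $b_{j'}\ne b_j$. So the intervals $\Lambda_j$ of one boundary meet pairwise. Being intervals, they have a common point, and $(*)$ applies.

The \emph{type} of $j$ consists of $\mu_j$ and the truth value of $x_j\le y_j$. In each group, form as many disjoint pairs of remaining positions of equal type as possible. At most $2\kappa=K/2-1$ of them stay unpaired. So the total number $N$ of pairs satisfies
\begin{equation}\label{eq:pairs}
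|U|/2\le2N+(z+1)(2K+3).
\end{equation}

\emph{Counting the pairs.} Take a pair $j'<j$ with common center $\mu$, and put $g=\lceil2^\mu/16\rceil$. The intervals $I_j$ and $I_{j'}$ end with copies of $W=T[j..v)$. These start at
\[
u_j=f_j\qquad\text{and}\qquad u_{j'}=f_{j'}+j-j',
\]
and they are preceded by different symbols. By (\ref{eq:mu}), $g\le|W|$. If $x_j\le y_j$, consider the $g$ lengths $\lambda\in[1,g]$. Otherwise consider the $g$ lengths $\lambda\in(|W|-g,|W|]$.

For each such $\lambda$, one of the two symbols precedes at most half of the occurrences of the prefix of $W$ of length $\lambda$. So there is $a\in\{j,j'\}$ with $\theta(u_a,u_a+\lambda)\le1/2$. We put a charge $16/2^\mu$ on the interval $[u_a,u_a+\lambda)$ and record it under $(b_a,\mu)$. Each pair places a total charge of at least one.

No interval is charged twice. Indeed $u_a\in[f_a,f_a+K)$, so by (c) the witness $f_a$ is the last position up to $u_a$ that is not regular. Thus $u_a$ determines $f_a$. By (b) it determines $a$, and hence the pair.

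Next, the right end $u_a+\lambda$ lies in $(b_a-2^\mu,\ b_a+2^\mu]$. If $x_a\le y_a$, this follows from $K<x_a<2^\mu$, which gives $u_a\in(b_a-2^\mu,b_a]$, and from $\lambda\le g\le2^\mu$. Otherwise it follows from $y_a<2^\mu$ and $u_a+\lambda\in(b_a+y_a-g,\ b_a+y_a]$.

By (\ref{eq:tel}), at most $H$ charged intervals share a right end. So the charge recorded under one couple $(b,\mu)$ is at most $2^{\mu+1}\cdot H\cdot16/2^\mu=32H$. There are at most $(z+1)\kappa$ such couples, hence $N\le32(z+1)\kappa H$. By (\ref{eq:pairs}), $|U|=O(z\kappa H)$, as required.
\end{proof}

As far as we know, these are the first nontrivial worst-case bounds for iterated lazy matching. We do not claim that the factor $\log\log n$ in Theorem~\ref{thm:unbounded} is necessary.

\end{document}
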